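# ON THE EXISTENCE OF WELL-POSED LINEAR PROGRAMS IN BANACH LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which function spaces a linear extremum problem with an operator inequality can be well-posed, so that it needs no stabilizer. Among infinite-dimensional separable superreflexive Banach lattices that attain their upper and lower indices, this is possible, up to order isomorphism, exactly in $L^2(\mu)$ with $\mu$ not purely atomic. Without attainment of the indices the answer changes. If $\Phi$ is regularly varying of index $p\in(1,2)$, the Orlicz space $L_\Phi(0,1)$ admits a well-posed problem if and only if $\int_1^t\Phi(s)\Phi(t/s)\,ds/s=O(\Phi(t))$. For $2<p<\infty$ the same test applies to the conjugate function. The space $L^p(\log L)^\alpha$, $1<p<\infty$, admits such a problem exactly when $p=2$, or $p<2$ and $\alpha<-1$, or $p>2$ and $\alpha>p-1$.

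**Key words:** extremum problems, well-posedness, operator constraints, Banach lattices, Orlicz spaces.

## 1. INTRODUCTION

Let $X$ and $Y$ be real separable reflexive Banach spaces, $K\subset Y$ a closed convex cone, and $A\in L(X,Y)$. For $b\in Y$ and $c\in X^*$ consider the problem

$$\inf_x\{\langle c,x\rangle\mid Ax-b\in K\}=v(b,c),\tag{1}$$

where $\inf\emptyset=+\infty$. We call it well-posed in the sense of Hadamard if it has a unique solution $x^*$, all problems with data near $(A,b,c)$ in norm are solvable, and their solutions tend to $x^*$ as the data tend to $(A,b,c)$. Tykhonov well-posedness means that all minimizing sequences converge to $x^*$.

In computations, (1) is replaced by problems

$$\inf_x\{\langle c_n,x\rangle\mid A_nx-b_n\in K_n\}=v_n(b_n,c_n),\tag{2}$$

and one wants to know whether their values and solutions converge without regularization.

In [1], Lepp gave sufficient conditions for such convergence. For operator constraints they combine Fredholm derivatives, regular convergence and the Mosco convergence of cones with coercivity of the cost functionals. Coercivity, however, is the very property that a stabilizer supplies, and a linear or weakly continuous cost on an infinite-dimensional space does not have it. For such costs the constraint must do two things: remain solvable when $b$ is perturbed, and keep the level sets bounded. In [2] this was shown to characterize stability in finite dimensions, and in [3] a perturbation theory was built on it in normed spaces.

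For pointwise inequalities it is not clear that the two requirements are compatible. In $L^\infty(0,1)$ the problem $\min\{t\in\mathbb R\mid t\ge b\}$ meets both, and in $L^1(0,1)$ so does $\min\{\int x\mid x\ge b\}$. In the reflexive spaces between them, arbitrarily small perturbations make the first problem infeasible and the second unbounded. Nor is the Slater condition available there, since the positive cone has no interior (for the price of having one, see [4]). So one has to ask in which spaces a well-posed problem exists at all.

We prove two theorems on this question. By Theorem 2, if a separable superreflexive Banach lattice admits a well-posed problem, then each of its upper $p$-estimates with $p<2$ and each of its lower $q$-estimates with $q>2$ can be improved. In the reflexive range of the Lorentz, mixed-norm and variable-exponent scales this leaves only $L^2$.

One might then expect well-posedness to characterize Hilbert lattices. It does not. Theorem 3 gives a necessary and sufficient condition for Orlicz spaces with a regularly varying Young function of index $p\in(1,\infty)$, $p\neq2$, and for every such index some spaces satisfy it. All negative results also cover weakly sequentially continuous costs and constraints with a completely continuous nonlinear term.

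## 2. CONVERGENCE OF OPTIMAL VALUES WITHOUT A STABILIZER

Let $K^*=\{y\in Y^*\mid\langle y,k\rangle\ge0\ \forall k\in K\}$ and $t^\pm=\max(\pm t,0)$. The Mosco convergence $K_n\to K$ means that every point of $K$ is a norm limit of points $k_n\in K_n$, and that weak limits of points of $K_n$, taken along subsequences, lie in $K$.

**Definition 1.** *A problem is stable at $(b,c)$ if its optimal value is finite and bounded in a neighbourhood of $(b,c)$.*

Every problem that is well-posed in the sense of Hadamard is stable.

**Theorem 1.** *Let $A_n\to A$ and $A_n^*\to A^*$ pointwise, and let the closed convex cones $K_n$ converge to $K$ in the sense of Mosco. For given $(b,c)$ the following are equivalent:*

1) *$\limsup|v_n(b_n,c_n)|<\infty$ whenever $b_n\to b$, $c_n\to c$;*

2) *there is $\rho>0$ such that for all large $n$*

$$\rho\|x\|\le\operatorname{dist}(A_nx,K_n)+\langle c,x\rangle^+,\qquad x\in X,\tag{3}$$

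$$\rho\|y\|\le\|A_n^*y\|+\langle y,b\rangle^-,\qquad y\in K_n^*;\tag{4}$$

3) *problem* (1) *is stable at $(b,c)$ and, whenever $b_n\to b$, $c_n\to c$, we have $v_n(b_n,c_n)\to v(b,c)$, problems* (2) *are solvable for large $n$ with uniformly bounded solutions, and all weak limit points of these solutions solve* (1).

*Proof.* Assume 1). There are $r,m>0$ such that, for large $n$, $|v_n(b',c')|\le m$ if $\|b'-b\|\le r$ and $\|c'-c\|\le r$; otherwise we could select sequences violating 1). Fix such an $n$. Minimizing over $c'$, we see that every $x$ admissible for one of these $b'$ satisfies

$$r\|x\|\le\langle c,x\rangle+m.\tag{5}$$

Each such $b'$ has an admissible point $x(b')$ of cost $\langle c,x(b')\rangle\le m+1$, hence of norm at most $R=(2m+1)/r$. For $y\in K_n^*$ this gives $\langle y,b'\rangle\le R\|A_n^*y\|$, and the supremum over $b'$ yields (4).

If $\operatorname{dist}(A_nx,K_n)<r$, then (5) applies to $x(b)+x$, so $r\|x\|\le\langle c,x\rangle+2rR$. By homogeneity, $r\|x\|\le\langle c,x\rangle+2R\operatorname{dist}(A_nx,K_n)$ for all $x$. This proves (3).

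Assume 2). The estimates hold with $\rho/2$ for all $b',c'$ within $\rho/2$ of $b,c$. From (4) we obtain $\langle y,b'\rangle\le R\|A_n^*y\|$ on $K_n^*$, where now $R=1+2\|b\|/\rho$. Thus $b'$ cannot be separated from the closed convex set $\{A_nx-k\mid\|x\|\le R,\ k\in K_n\}$, and so it has an admissible point of norm at most $R$. By (3), admissible points satisfy $\rho\|x\|/2\le\|b'\|+\langle c',x\rangle^+$. Hence solutions exist and are uniformly bounded. Their weak limit points are admissible for (1), because $A_n^*\to A^*$ pointwise and $K_n\to K$. Therefore $\liminf v_n(b_n,c_n)\ge v(b,c)$.

Put $r=\rho/4$ and let $n$ be large. Suppose $A_nx-b_n+e\in K_n$ with $\eta=\|e\|>0$, and take $x'$ admissible for $b_n+re/\eta$ with $\|x'\|\le R$. Then $x''=(rx+\eta x')/(r+\eta)$ is admissible for $b_n$, and

$$\|x''-x\|\le\eta(\|x\|+R)/r.\tag{6}$$

If $x$ is admissible for (1), we can take $\eta\to0$ as $n\to\infty$. Hence $\limsup v_n(b_n,c_n)\le v(b,c)$. The same argument applies at all data near $(b,c)$, with a common bound on the values. This proves 3), which clearly implies 1). ∎

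**Proposition 1.** *If problem* (1) *is stable at $(b,c)$, then there are $c'$ arbitrarily near $c$ for which it is well-posed in the senses of both Tykhonov and Hadamard.*

*Proof.* The concave function $v(b,\cdot)$ is bounded, hence continuous, near $c$. By Asplund's theorem [5] it is Fréchet differentiable at a dense set of points $c'$ near $c$. Let $x^*\in X$ be the derivative at such a point, and let $\{x_k\}$ be a minimizing sequence. For $\|g\|=\varepsilon$, the inequality $\langle c'+g,x_k\rangle\ge v(b,c'+g)$ gives

$$\langle g,x^*-x_k\rangle\le\langle c',x_k\rangle-v(b,c')+o(\varepsilon).$$

Thus $x_k\to x^*$.

By Theorem 1 for a constant sequence, (3) and (4) hold for $A,K$. They survive small norm perturbations of the data. If $(A_n,b_n,c_n)\to(A,b,c')$ in norm, Theorem 1 therefore shows that solutions $x_n$ exist for large $n$, are bounded, and satisfy $\langle c',x_n\rangle\to v(b,c')$. Since $\operatorname{dist}(Ax_n-b,K)\to0$, estimate (6) for the limit problem puts them within $o(1)$ of a minimizing sequence. Hence $x_n\to x^*$. ∎

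This section is preparatory and adapts known arguments. Estimates (3) and (4) express regularity of the dual and primal constraints, as in [2, 3], and (6) is Robinson's error bound [6]. Note that (3), applied to $\pm x$, makes $A$ an isomorphic embedding. Its derivation did not use reflexivity, so allowing arbitrary Banach spaces $X$ would give no further stable problems (1).

## 3. WELL-POSEDNESS IN BANACH LATTICES

From now on $Y$ is an infinite-dimensional separable reflexive Banach lattice and $K$ is its positive cone, so that $\operatorname{dist}(z,K)=\|z^-\|$. Along with (1) consider the nonlinear problem

$$\inf_x\{f(x)+\langle c,x\rangle\mid Ax+G(x)\ge b\},\tag{7}$$

where $f:X\to\mathbb R$ and $G:X\to Y$ are such that $x_k\rightharpoonup x$ implies $f(x_k)\to f(x)$ and $\|G(x_k)-G(x)\|\to0$. Convexity is not assumed.

**Definition 2.** *The lattice $Y$ admits a well-posed problem if, for some $X,A,b,c$, problem* (1) *is well-posed in the sense of Hadamard.*

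**Definition 3.** *A closed subspace $M$ of a Banach lattice is balanced if $m_k\in M$, $m_k\rightharpoonup0$ and $\|m_k^-\|\to0$ imply $\|m_k\|\to0$.*

**Proposition 2.** *The following are equivalent:*

1) *$Y$ admits a well-posed problem;*

2) *some problem* (7) *is stable at some $(b,c)$;*

3) *there is a closed subspace $M\subset Y$ such that $M$ and $M^\perp\subset Y^*$ are both balanced.*

*In particular, $Y$ admits a well-posed problem if and only if $Y^*$ does. In that case there are a closed subspace $N\subset Y$, a functional $u^*\in Y^*$ and a constant $\beta$ such that*

$$\text{for every }e\ge0\text{ there is }z\in N\text{ with }z\ge e,\ \|z\|\le\beta\|e\|,\tag{8}$$

$$\|z\|\le\beta\big(\|z^-\|+|\langle u^*,z\rangle|\big),\qquad z\in N.\tag{9}$$

*Proof.* Clearly 1) implies 2). Assume 2). As in (5), there are $r,m,R$ such that every point admissible for some $b'$ with $\|b'-b\|\le r$ satisfies $r\|x\|\le f(x)+\langle c,x\rangle+m$, and every such $b'$ has an admissible point of norm at most $R$.

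Let $x_0$ be admissible for $b$, and let $w_k\rightharpoonup0$, $(Aw_k)^-\to0$. For fixed $t>0$ and large $k$, the point $x_0+tw_k$ is admissible for one of these $b'$. Hence

$$r\big(t\limsup\|w_k\|-\|x_0\|\big)\le f(x_0)+\langle c,x_0\rangle+m.$$

As $t$ is arbitrary, $w_k\to0$. Consequently $A$ has a finite-dimensional kernel and is bounded below on a complement of it, and $M=AX$ is closed and balanced.

For $y\ge0$ we have

$$r\|y\|\le R\|A^*y\|+\sup_{\|x\|\le R}\langle y,G(x)-b\rangle,$$

and the set $\{G(x)\mid\|x\|\le R\}$ is compact. If $y_k\in M^\perp$, $y_k\rightharpoonup0$ and $y_k^-\to0$, the right-hand side tends to zero at $y=y_k^+$. So $M^\perp$ is balanced, and 3) holds.

Assume 3). By separability there are $u\ge0$ in $Y$ and $u^*\ge0$ in $Y^*$ that are strictly positive on the nonzero positive elements of $Y^*$ and $Y$, respectively. Take $X=M$, let $A$ be the inclusion, and put $b=-u$, $c=u^*|_M$.

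If (3) fails for every $\rho$, there are unit vectors $x_k\in M$ with $x_k^-\to0$ and $\langle u^*,x_k\rangle^+\to0$. Their only weak limit point is $0$, which is impossible in a balanced subspace. If (4) fails for every $\rho$, there are unit vectors $y_k\ge0$ with $\operatorname{dist}(y_k,M^\perp)\to0$ and $\langle y_k,u\rangle\to0$. This is impossible for the same reason. Theorem 1 and Proposition 1 now give 1).

Finally, put $N=M+\mathbb Ru$. This subspace is also balanced, so the argument for (3) gives (9). For a small fixed $\varepsilon>0$, all right-hand sides $-u+\varepsilon e$ with $\|e\|\le1$ have uniformly bounded admissible points $x\in M$. Then $z=(x+u)/\varepsilon$ gives (8). ∎

We recall some notions from [7]. A lattice satisfies an *upper $p$-estimate* if $\|\sum x_k\|\le C(\sum\|x_k\|^p)^{1/p}$ for all finite disjoint families. It satisfies a *lower $q$-estimate* if $(\sum\|x_k\|^q)^{1/q}\le C\|\sum x_k\|$ for such families. Its *upper index* is the supremum of these $p$, and its *lower index* is the infimum of these $q$. In infinite dimensions the upper index does not exceed the lower one. We use the following facts from [7], Sections 1.b and 1.f.

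- $Y$ can be represented as a function lattice on a probability space. By splitting a maximum into disjoint parts, an upper $p$-estimate then bounds $\|\max|x_k|\|$ for arbitrary $x_k$.
- An upper $p$-estimate in $Y^*$ is equivalent to a lower $p/(p-1)$-estimate in $Y$.
- A superreflexive lattice has an upper $p$-estimate for some $p>1$. It is also $q$-concave for some finite $q\ge2$, that is, $(\sum\|x_k\|^q)^{1/q}\le C\|(\sum|x_k|^q)^{1/q}\|$ for arbitrary $x_k$.
- A lattice with upper and lower $2$-estimates is order isomorphic to some $L^2(\mu)$.

Both main theorems come from testing (9) on centred random sums of the majorants in (8). Such sums have small negative parts, so (9) restricts their positive peaks.

Let $n=2^J$ and let $z_1,\dots,z_n\in N$ be nonnegative. For $0\le j\le J$ let $\sigma_j$ be a random subset of $\{1,\dots,n\}$ containing each index independently with probability $2^{-j}$. Put $Z_j=\max_{k\in\sigma_j}z_k$, with $\max\emptyset=0$. With $\kappa(t)=\min(t,t^2)$, define the function $\nu_j$ pointwise by

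$$\sum_k\kappa(z_k/\nu_j)=2^j,\tag{10}$$

and set $\nu_j=0$ where all $z_k$ vanish. Since $\kappa(t)\le t$ and $\kappa(\sqrt2\,t)\le2\kappa(t)\le\kappa(2t)$, we have

$$\nu_0\ge\max_kz_k,\qquad\nu_J\le\frac1n\sum_kz_k,\qquad\sqrt2\,\nu_{j+1}\le\nu_j\le2\nu_{j+1}.\tag{11}$$

Below, $\lesssim$ and $\asymp$ denote one- and two-sided inequalities up to constants. These constants do not depend on $n$, on the indices, or on the chosen vectors.

**Lemma 1.** *Let $Y$ be $q$-concave, $2\le q<\infty$, let* (9) *hold, and let $\|z_k\|\le\lambda$ for all $k$. Then*

$$(\mathbb E\|Z_j\|^q)^{1/q}\lesssim\|\nu_j\|+2^{(J-j)/2}\lambda,\qquad0\le j\le J.$$

*Proof.* For $j=0$ use (11). Let $j\ge1$ and $\delta=2^{-j}$. Denote by $\delta_k$ the indicator of $k\in\sigma_j$, and put $W=\sum(\delta_k-\delta)z_k\in N$.

We use the following consequence of Bernstein's inequality: a sum of independent centred variables, each bounded by $a$ and with total variance at most $a^2$, has $L^q$-norm $\lesssim a$.

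Fix a point of the measure space. By (10), the terms of $W$ with $z_k>\nu_j$ add up to at least $-\nu_j$. The other terms are bounded by $\nu_j$ and have total variance at most $\nu_j^2$. Hence $(\mathbb E(W^-)^q)^{1/q}\lesssim\nu_j$ pointwise, and $q$-concavity gives $(\mathbb E\|W^-\|^q)^{1/q}\lesssim\|\nu_j\|$. Since $n\delta\ge1$, the scalar sum $\langle u^*,W\rangle$ has $L^q$-norm $\lesssim\lambda\sqrt{n\delta}$. By (9), $(\mathbb E\|W\|^q)^{1/q}$ satisfies the asserted bound.

Let $W'$ be an independent copy of $W$. Then $W-W'=\sum_{k\in\tau}\pm z_k$, with independent symmetric signs and a random set $\tau$ of density $2\delta(1-\delta)\ge\delta$. The average of $|W-W'|$ over the signs is at least $\max_{k\in\tau}z_k$. Therefore

$$\mathbb E\|Z_j\|^q\le\mathbb E\|W-W'\|^q\le2^q\,\mathbb E\|W\|^q.\qquad∎$$

At each point, rank the values $z_k$ in decreasing order, breaking ties by the index. For $l\le2^j$,

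$$\mathbb P(\text{the best rank occurring in }\sigma_j\text{ is }l)=2^{-j}(1-2^{-j})^{l-1}\ge2^{-j}/3.\tag{12}$$

**Theorem 2.** *Let $Y$ be an infinite-dimensional separable superreflexive Banach lattice.*

1) *Suppose that $Y$ admits a well-posed problem. If it satisfies an upper $p$-estimate with $p<2$, then it satisfies an upper $r$-estimate for some $r>p$. If it satisfies a lower $q$-estimate with $q>2$, then it satisfies a lower $r$-estimate for some $r<q$.*

2) *Suppose that both indices of $Y$ are attained. Then $Y$ admits a well-posed problem if and only if it is order isomorphic to $L^2(\mu)$ with $\mu$ not purely atomic.*

*Proof.* 1) By duality it is enough to treat upper estimates, and we may assume $1<p<2$. Fix $q\ge2$ such that $Y$ is $q$-concave. Let $e_1,\dots,e_n$, $n=2^J$, be disjoint nonnegative vectors of norm at most one. By (8), choose $z_k\in N$ with $z_k\ge e_k$ and $\|z_k\|\le\beta$. For $0\le i\le J$ let $y_i$ be, pointwise, the value of rank $2^i$, and put

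$$a_i=2^{i/p}\|y_i\|,\qquad S_j=\sum_{i\le j}a_i^q.$$

Fix $j$. For $i\le j$ let $B_i$ be the random set of points at which the best rank in $\sigma_j$ lies in $(2^{i-1},2^i]$. These sets are disjoint, and $Z_j\ge\sum_{i\le j}y_i1_{B_i}$. By (12), each point belongs to $B_i$ with probability at least $2^{i-j}/6$. It therefore belongs to the union of $2^{j-i}$ independent copies $B_i^l$ of $B_i$ with probability at least $1-\exp(-1/6)$. The upper $p$-estimate gives

$$\|y_i\|\lesssim\mathbb E\big\|\max_ly_i1_{B_i^l}\big\|\lesssim2^{(j-i)/p}\big(\mathbb E\|y_i1_{B_i}\|^q\big)^{1/q}.$$

Put $\theta=\min(1-1/p,\ 1/p-1/2)$. The lower $q$-estimate and Lemma 1 now yield

$$S_j\lesssim2^{jq/p}\,\mathbb E\|Z_j\|^q\lesssim\big(2^{j/p}\|\nu_j\|\big)^q+n^{q/p}2^{-\theta(J-j)}.\tag{13}$$

In particular, $S_J\lesssim n^{q/p}$ by (11).

Next we bound $\nu_j$ by the $y_i$. Put $m_i=\min(2^{i-j},2^{(i-j)/2})$ and $s=\sum_im_iy_i$. The values with ranks in $[2^i,2^{i+1})$ do not exceed $y_i$. Hence, where $s>0$,

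$$2^{-j}\sum_k\kappa(z_k/s)\le\sum_{i\le j}\frac{m_iy_i}s+\sum_{i>j}\Big(\frac{m_iy_i}s\Big)^2\le1.$$

Thus $\nu_j\le s$, and $2^{j/p}\|\nu_j\|\le\sum_i2^{-\theta|i-j|}a_i$. By Hölder's inequality, (13) becomes

$$S_j\lesssim\sum_i2^{-\theta|i-j|}a_i^q+n^{q/p}2^{-\theta(J-j)}.$$

Let $0<\gamma\le\theta/2$ and $Q=\sum_i2^{-\gamma i}a_i^q$. Multiply the last inequality by $2^{-\gamma j}$, sum over $0\le j\le J$, and add $\sum_{j>J}2^{-\gamma j}S_J$ to both sides. We obtain

$$\frac Q{1-2^{-\gamma}}\le CQ+C_\gamma n^{q/p-\gamma},$$

where $C$ does not depend on $\gamma$. For a sufficiently small fixed $\gamma$ it follows that $Q\lesssim n^{q/p-\gamma}$. Since $a_0=\|\max z_k\|\ge\|\sum e_k\|$,

$$\Big\|\sum_{k\le n}e_k\Big\|\lesssim n^{1/p-\gamma/q}.$$

Adding zero vectors extends this to all $n$.

Take $r>p$ with $r(1/p-\gamma/q)<1$, and disjoint $x_k$ with $\sum\|x_k\|^r\le1$. At most $2^{(l+1)r}$ of them have norms in $(2^{-l-1},2^{-l}]$. So

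$$\Big\|\sum x_k\Big\|\lesssim\sum_{l\ge0}2^{-l}\,2^{lr(1/p-\gamma/q)}<\infty,$$

which is an upper $r$-estimate.

2) Suppose that $Y$ admits a well-posed problem. By part 1), its upper index is at least $2$ and its lower index is at most $2$. Both therefore equal $2$, and, being attained, they make $Y$ order isomorphic to some $L^2(\mu)$.

If $\mu$ is purely atomic, we may take $Y=\ell^2$. By (8) there is a bounded sequence $z_k\in N$ majorizing the unit vectors. Along a subsequence, $z_k\rightharpoonup z\in N$. The vectors $(z_k-z)^-$ lie between $0$ and $z$ and tend to zero coordinatewise, hence in norm. By (9), $z_k\to z$. This is impossible, since the $k$th coordinate of $z_k$ is at least one.

Conversely, let $\mu$ be nonatomic on a set $\Omega_0$, whose measure we normalize to one. Let $H$ be the closed span of a Rademacher sequence on $\Omega_0$, $P$ the orthogonal projection onto $H$, and $V:H^\perp\to H$ a unitary operator. Put $M=\{w+Vw\mid w\in H^\perp\}$, so that $M^\perp=\{w-Vw\mid w\in H^\perp\}$. For $m$ in either subspace, the inequalities of Hölder and Khintchine give

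$$\tfrac12\|m\|_2^2=\|Pm\|_2^2\le\|m\|_{L^{4/3}(\Omega_0)}\|Pm\|_4\lesssim\|m\|_{L^1(\Omega_0)}^{1/2}\|m\|_2^{3/2}.$$

Hence $\|m\|_2\lesssim\int_{\Omega_0}m+2\int_{\Omega_0}m^-$, and both subspaces are balanced. ∎

For the spaces in the next statement the indices are the smallest and the largest exponent, and both are attained (for Lorentz spaces see [8]).

**Corollary 1.** *Let $1<p,r<\infty$. Each of the spaces $L^{p,r}$, $L^p(L^r)$ and $L^p\times L^r$ over $(0,1)$ admits a well-posed problem if and only if $p=r=2$. A space $L^{p(\cdot)}(0,1)$ with $1<\operatorname{ess\,inf}p\le\operatorname{ess\,sup}p<\infty$ admits one if and only if $p(\cdot)=2$ almost everywhere. In all the other cases no problem* (7) *is stable at any $(b,c)$.*

Two earlier results lie close to Theorem 2. Part 1) is a one-sided relative of Rosenthal's theorem [9]: a subspace of $L^p(0,1)$, $1<p<2$, on which the $L^p$- and $L^1$-norms are equivalent embeds in $L^r$ for some $r>p$. That theorem does not apply here even in $L^p$, because a balanced subspace may be spanned by disjoint functions of changing sign. The splitting of $L^2$ in part 2) is the known infinite-dimensional form [10] of Kashin's decomposition [11]. We only put it to a different use.

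## 4. WELL-POSEDNESS IN ORLICZ SPACES

Let $\Phi$ be a Young function: even, convex, finite, vanishing only at zero, and normalized by $\Phi(1)=1$. The space $L_\Phi=L_\Phi(0,1)$ has the norm $\|h\|=\inf\{\lambda>0\mid\int\Phi(h/\lambda)\le1\}$.

The function $\Phi$ is *regularly varying of index $p$* if $\Phi(\tau t)/\Phi(t)\to\tau^p$ as $t\to\infty$, for every $\tau>0$. This convergence is locally uniform in $\tau$. If $1<p<\infty$, the conjugate function $\Phi^*$ is regularly varying of index $p/(p-1)$ ([12], Sections 1.5 and 1.8), and $L_\Phi$ is separable and superreflexive, with dual $L_{\Phi^*}$.

We begin with a construction that does not need regular variation.

**Proposition 3.** *Let $L_\Phi$ be reflexive. Suppose there is a random variable $U$ with values in $[1,\infty]$ such that, for an independent copy $U'$,*

$$\Phi(t)\asymp t^2\,\mathbb P(U>t),\qquad\mathbb P(UU'>t)\lesssim\mathbb P(U>t),\qquad t\ge1.\tag{14}$$

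*Then $L_\Phi$ admits a well-posed problem.*

*Proof.* We first construct a linear operator $T:L_\Phi\to L_\Phi$ with

$$\|Th\|\lesssim\|h\|\lesssim\|Th\|_1,\qquad\int Th=0.\tag{15}$$

Regard $(0,1)$ as a probability space. Take on it a symmetric Lévy process $\xi_s$, $0\le s\le1$, with characteristic exponent

$$\vartheta(t)=\mathbb E\big[U^2(1-\cos(t/U))\big],$$

where the expression in brackets means $t^2/2$ if $U=\infty$. For a step function $h$ put $Th=\int_0^1h(s)\,d\xi_s$. This variable is symmetric and infinitely divisible. Its jumps are $\pm h(s)/U$, with intensity $U^2\,ds\,d\mathbb P$, and the event $U=\infty$ contributes a Gaussian part.

Let $\|h\|=1$. Write $Th=V_0+V_1$, where $V_1$ is the compound Poisson sum of the jumps of modulus greater than one. Let $\Lambda$ be their total intensity. By (14),

$$\mathbb E\min(t,U)^2=2\int_0^ts\,\mathbb P(U>s)\,ds\lesssim1+\Phi(t).$$

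Consequently

$$\mathbb EV_0^2+\Lambda=\int_0^1\mathbb E\min(|h(s)|,U)^2\,ds\lesssim1.$$

Since $\Phi(t)\lesssim1+t^2$, it follows that $\mathbb E\Phi(V_0)\lesssim1$.

For $l,t\ge1$ we have $\Phi(lt)\lesssim l^2\Phi(t)$. By convexity, $l$ jumps $\zeta_i$ of modulus greater than one therefore satisfy $\Phi(\sum\zeta_i)\lesssim l\sum\Phi(\zeta_i)$. Their number is Poisson, with second moment $\Lambda+\Lambda^2$. Using both parts of (14), we get

$$\mathbb E\Phi(V_1)\lesssim(1+\Lambda)\int_0^1\mathbb E\big[U^2\Phi(h/U);\,U<|h|\big]\,ds\lesssim\int_{|h|>1}h^2\,\mathbb P(UU'>|h|)\,ds\lesssim1.$$

Thus $\|Th\|\lesssim1$.

In the other direction, $\vartheta(t)\ge t^2\,\mathbb P(U>t)/3\gtrsim\Phi(t)$ for $t\ge1$. Since $\int\Phi(2h)\ge2$, we have $\int_{2|h|>1}\Phi(2h)\ge1$. Therefore

$$2\|Th\|_1\ge\mathbb E(1-\cos2Th)=1-\exp\Big(-\int\vartheta(2h)\Big)\gtrsim1.$$

Step functions are dense in $L_\Phi$, so (15) follows.

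Rescale $T$ so that $\|T\|\le1/2$, and consider the problem

$$\inf_h\Big\{\int_0^1h\ \Big|\ h\ge b_1,\ h+Th\ge b_2\Big\}.\tag{16}$$

Its constraint space $L_\Phi\times L_\Phi$ is order isomorphic to $L_\Phi$. The map $h\mapsto\max(b_1,b_2-Th)$ is a contraction, and its fixed point is admissible and has norm at most $2(\|b_1\|+\|b_2\|)$. Moreover, every admissible $h$ satisfies

$$\|h\|\lesssim\|Th\|_1\le\|h\|_1+\|h+Th\|_1\le2\int h+2\|b_1\|_1+2\|b_2\|_1.$$

So the optimal value stays bounded under small perturbations of $b_1,b_2$ and of the cost. Problem (16) is stable, and Proposition 2 applies. ∎

For regularly varying functions of index other than $2$, this construction and duality succeed whenever any construction does.

**Theorem 3.** *Let $\Phi$ be a Young function, regularly varying of index $p\in(1,2)$. Then $L_\Phi(0,1)$ admits a well-posed problem if and only if*

$$I(t):=\int_1^t\Phi(s)\,\Phi(t/s)\,\frac{ds}s\lesssim\Phi(t),\qquad t\ge1.\tag{17}$$

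*If instead $2<p<\infty$, then $L_\Phi(0,1)$ admits a well-posed problem if and only if $\Phi^*$ satisfies* (17).

*Proof.* The second assertion follows from the first and Proposition 2. Let $1<p_0<p<p_1<2$. Replacing $\Phi$ by a function equivalent to it on $[1,\infty)$ changes neither the space nor (17). We may therefore assume that

$$p_0\le t\Phi'(t)/\Phi(t)\le p_1,\qquad t>0.\tag{18}$$

Indeed, the smooth variation theorem ([12], Section 1.8) gives $\Phi_1\sim\Phi$ with $t\Phi_1'/\Phi_1\to p$ and $t^2\Phi_1''/\Phi_1\to p(p-1)$. Take $\Phi_1(at)/\Phi_1(a)$ for $t\ge1$, with $a$ large, and continue it to $[0,1]$ by the power function with the same derivative at $1$.

*Sufficiency.* By (18), $\psi(t)=\Phi(t)/t^2$ decreases on $[1,\infty)$ from $1$ to $0$, and $-t\psi'(t)\asymp\psi(t)$. Let $\mathbb P(U>t)=\psi(t)$. Then

$$\mathbb P(UU'>t)=\psi(t)-\int_1^t\psi(t/s)\psi'(s)\,ds\asymp t^{-2}\big(\Phi(t)+I(t)\big).$$

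So (17) gives (14), and Proposition 3 applies.

*Necessity.* Let $n=2^J$ and $t=t_J=\Phi^{-1}(n)$. Divide $(0,1)$ into $n$ equal intervals. Their indicators have norm $1/t$. By (8) they have majorants $z_k\in N$ with $\|z_k\|\le\beta/t$. With $\nu_j$ from (10), put

$$g_j=\nu_j+2^{(J-j)/2}/t,\qquad s_j=1/\|g_j\|,\qquad f_j=s_jg_j.$$

Then $\int\Phi(f_j)=1$, and (11) gives

$$g_0\ge1,\qquad s_0\le1,\qquad\sqrt2\le s_{j+1}/s_j\le2,\qquad s_J\ge t/(\beta+1).\tag{19}$$

*Step 1.* We show that, with $C_0$ independent of $J$,

$$\sum_{i\le j}2^{i-j}\int\Phi(s_jg_i)\le C_0,\qquad0\le j\le J.\tag{20}$$

By (18), for $z>0$,

$$\kappa(z/\nu_i)\Phi(s_j\nu_i)\le\Phi(s_jz)\min\big\{(z/\nu_i)^{2-p_1},\ (\nu_i/z)^{p_0-1}\big\}.$$

If $z\le\nu_j$ and $i\le j$, the left-hand side is also at most $\kappa(z/\nu_j)\Phi(s_j\nu_j)(\nu_j/\nu_i)^{2-p_1}$. Use the first bound for $z_k>\nu_j$ and the second for the other $z_k$. Summing over $k$ and $i\le j$, we get from (10) and (11)

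$$\sum_{i\le j}2^{i-j}\Phi(s_j\nu_i)\lesssim2^{-j}\sum_{z_k>\nu_j}\Phi(s_jz_k)+\Phi(s_j\nu_j).\tag{21}$$

By (10), fewer than $2^j$ values $z_k$ exceed $\nu_j$. So by (12) the first term on the right is at most $3\,\mathbb E\Phi(s_jZ_j)$. Lemma 1 gives

$$\mathbb E\int\Phi(s_jZ_j)\le1+s_j^2\,\mathbb E\|Z_j\|^2\lesssim1.$$

The second term in (21) has integral at most one. For the constant part of $g_i$ we use $s_j2^{(J-j)/2}/t\le1$ and (18):

$$2^{i-j}\Phi\big(s_j2^{(J-i)/2}/t\big)\le2^{-(j-i)(1-p_1/2)}.$$

Since $\Phi(a+a')\lesssim\Phi(a)+\Phi(a')$, this proves (20).

*Step 2.* Put $w_j=2^{j-J}\Phi(s_J/s_j)$ and $w=\sum_{j\le J}w_j$. We show that $w\lesssim1$ by splitting the integrals in the identity $w=\sum_iw_i\int\Phi(f_i)$ according to the size of $f_i$.

Fix an integer $L\ge8C_0$. By regular variation there is $R\ge1$ such that

$$\Phi(\tau a)\,\Phi(s/\tau)\ge\tfrac12\Phi(a)\Phi(s)\qquad\text{for }a,s\ge R,\ 1\le\tau\le2^L.\tag{22}$$

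Let $D$ be the set of indices $i\le J-L$ with $s_J/s_i\ge R$. By (19), $J-i$ is bounded for $i\notin D$, so $\sum_{i\notin D}w_i\lesssim1$.

Multiply (20) by $w_j$ and sum over $j$. Keep only the terms with $i\in D$ and $i\le j<i+L$, and integrate only over $\{f_i>R\}$. Inequality (22), with $a=f_i$, $s=s_J/s_i$ and $\tau=s_j/s_i$, gives

$$w_j2^{i-j}\Phi(s_jg_i)\ge\tfrac12w_i\Phi(f_i).$$

Hence

$$\sum_{i\in D}w_i\int_{f_i>R}\Phi(f_i)\le\frac{2C_0}L\,w\le\frac w4.$$

On the set $\{f_i>1/2\}$ we have $\Phi(s_Jg_i)\ge\Phi(s_J/s_i)/4$. So (20) with $j=J$ gives

$$\sum_iw_i\int_{1/2<f_i\le R}\Phi(f_i)\le4C_0\Phi(R).$$

Finally, $\int_{f_i\le1/2}\Phi(f_i)\le1/2$. Adding these estimates, we find $w\le3w/4+O(1)$, as required.

*Step 3.* Since $g_0\ge1$, the term $i=0$ in (20) gives $\Phi(s_j)\le C_02^j$. Therefore

$$\sum_{j\le J}\Phi(s_j)\,\Phi(s_J/s_j)\le C_02^Jw\lesssim\Phi(t_J).$$

By (19), this sum bounds $I(s_J)$ up to a constant, provided $s_J\ge1$. Given $\tau\ge1$, choose the least $J$ with $t_J\ge(\beta+1)\tau$. Then $t_J\le2(\beta+1)\tau$ and $s_J\ge\tau$. As $I$ is increasing,

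$$I(\tau)\le I(s_J)\lesssim\Phi(t_J)\lesssim\Phi(\tau).\qquad∎$$

Let $L^p(\log L)^\alpha$ denote the Orlicz space on $(0,1)$ with $\Phi(t)\asymp t^p(1+\log t)^\alpha$ for $t\ge1$.

**Corollary 2.** *Let $1<p<\infty$ and $\alpha\in\mathbb R$. The space $L^p(\log L)^\alpha$ admits a well-posed problem exactly in the following cases:*

$$p<2,\ \alpha<-1;\qquad p=2;\qquad p>2,\ \alpha>p-1.$$

*In all the other cases no problem* (7) *is stable at any $(b,c)$.*

*Proof.* For $p<2$, the symmetry $s\mapsto t/s$ gives

$$I(t)/\Phi(t)\asymp\int_0^{(\log t)/2}(1+x)^\alpha\,dx,$$

which is bounded exactly when $\alpha<-1$. For $p>2$ we have $\Phi^*(t)\asymp t^{p/(p-1)}(1+\log t)^{-\alpha/(p-1)}$, and the condition becomes $\alpha>p-1$.

For $p=2$ and $\alpha\le0$ let $\mathbb P(U>t)=(1+\log t)^\alpha$. Then $\mathbb P(UU'>t)\le2\,\mathbb P(U>\sqrt t)\lesssim\mathbb P(U>t)$, so Proposition 3 applies. The case $p=2$, $\alpha>0$ follows by duality. The last assertion follows from Proposition 2. ∎

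Several ingredients of this section have a history. Embeddings of Orlicz spaces by independent variables and random integrals go back to [13] and were developed in [14]. The operator $T$ is of this kind. For finite $U$, the second condition in (14) says that $\log U$ is O-subexponential in the sense of [15]. The space $L^p$, $p<2$, corresponds to an exponential distribution, which lacks this property. By Fatou's lemma, (17) implies that $t^{-1/p}$ belongs to $L_\Phi$. A condition of this kind occurs in [16], in extensions of Rosenthal's results to Orlicz spaces. Those papers do not concern extremum problems. What is added here is the passage from $T$ to the stable problem (16), and the proof that (17) is necessary whatever constraint operator is chosen.

The classification has limits. For general Young functions of index $2$, and for those that are not regularly varying, we have the necessary condition of Theorem 2 and the sufficient condition of Proposition 3, but no explicit criterion. Also, the positive results assert that well-posed problems exist, and a given problem must still be checked by (3) and (4). The negative results apply to every problem of the form (7): in those spaces, stability requires a stabilizer or some other term outside that form.
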